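\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{\bf Stable Equilibria on Related Machines Asymptotically Halve the Price of Anarchy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On identical machines, the allocations minimizing the potential of a load balancing game are those minimizing the $L_2$-norm of the loads. We show that on machines with different speeds the two criteria lead to very different makespans. For potential minimizers on $m$ machines, the worst-case ratio to the optimal makespan (the inefficiency ratio of stable equilibria) is $(\frac12+o(1))\ln m/\ln\ln m$, asymptotically one half of the pure price of anarchy. With $p$ distinct speeds it is $p/2+O(1)$. For every fixed $k$, the constant $\frac12$ fails if the potential is minimized only over rearrangements of $k$ machines. In contrast, for minimizers of the speed-weighted $L_2$-norm the worst-case ratio, over all numbers of machines and all speeds, lies between $2$ and $12$.
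\end{abstract}

\section{Introduction}

In a load balancing game every job belongs to a player, who wants it to run on a lightly loaded machine. The system is judged by the \emph{makespan}, the largest load of any machine. Left to themselves, the players settle in a pure \emph{Nash equilibrium}, where no single job gains by changing machine. A game usually has many equilibria, and their makespans can be far apart, so it matters which of them are selected.

The \emph{inefficiency ratio of stable equilibria (IRSE)} of Asadpour and Saberi \cite{AS} compares the optimal makespan with that of the equilibria minimizing the \emph{potential} of the game (definitions are in Section~\ref{sec:preli}). For identical machines, Mamageishvili and Penna \cite{MP} proved that it lies between $7/6$ and $4/3$. They point out that these bounds have a second reading, as bounds on the makespan of allocations minimizing the $L_2$-norm of the loads.

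Both readings make sense on \emph{related} machines, which have different speeds. The $L_2$-norm then weights each machine by its speed, and its minimizers need not minimize the potential. Moreover, general Nash equilibria are no longer within a constant factor of the optimum. This raises the following question.

\begin{quote}
\emph{When machines have different speeds, does minimizing the potential still keep the makespan within a constant factor of the optimum? Does minimizing the $L_2$-norm?}
\end{quote}

The first answer is no and the second is yes. In Sections~\ref{sec:lower} and~\ref{sec:upper} we prove that on $m$ related machines
\[
IRSE=\Big(\frac12+o(1)\Big)\frac{\ln m}{\ln\ln m},
\]
and that with at most $p$ distinct speeds, and any number of machines, the IRSE is between $(p-1)/2$ and $p/2+22$. In Section~\ref{sec:norm} we prove that every minimizer of the speed-weighted $L_2$-norm has makespan less than $12$ times the optimum, and that no factor below $2$ is possible.

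\subsection{Significance of the results and related work}\label{sec:related}

Related machines are the model in which Koutsoupias and Papadimitriou \cite{KP} defined the \emph{price of anarchy (PoA)}, the ratio between the worst equilibrium and the optimum. For pure equilibria, Czumaj and V\"ocking \cite{CV} proved the upper bound $(1+o(1))\ln m/\ln\ln m$ and a lower bound of the same order. The leading constant $1$ cannot be reduced, as the case $k=2$ of Theorem~\ref{th:local} also shows. With $p$ distinct speeds, Epstein and van Stee \cite{ES} proved that the pure PoA is $p+1$. So in terms of either parameter, selecting the potential minimizers removes asymptotically \emph{half} of the inefficiency. We know of no earlier bound on the IRSE for related machines, other than those inherited from the PoA and from identical machines. The studies of stable equilibria in load balancing in \cite{AS,MP,Penna} concern identical machines.

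Our lower bound holds for \emph{every} potential minimizer of the instance. In the terminology of Kawase and Makino \cite{KM}, the same asymptotics therefore hold for the potential-optimal price of stability. Other ways of selecting equilibria do better. The best equilibrium is optimal (see \cite{Voc}), and the worst-case ratio of strong equilibria is $\Theta(\log m/(\log\log m)^2)$, as shown by Fiat et al.\ \cite{FKLO}.

The bound $4/3$ in \cite{MP} is obtained by exchanging jobs among at most three machines, and its authors suggest that a tight bound requires global properties of potential minimizers. On related machines this can be proved. For fixed $k\ge2$, an allocation whose potential cannot be reduced by rearranging any $k$ machines may have ratio $(\frac{k}{2(k-1)}-o(1))\ln m/\ln\ln m$ (Theorem~\ref{th:local}). Thus exchanges between two machines give asymptotically nothing over the PoA, and exchanges among three cannot give a constant below $3/4$.

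The square of the speed-weighted $L_2$-norm is the \emph{quadratic social cost} of L\"ucking et al.\ \cite{LMMR}, that is, the sum of the costs of the players weighted by their job weights. Our last result says that an allocation which is optimal for this average never treats any player much worse than the optimal makespan.

Two ingredients come from earlier work. The instances of Section~\ref{sec:lower} are a variant of the layered instances of \cite{CV}, with the parameters chosen so that the equilibrium becomes a global minimum of the potential. In Section~\ref{sec:norm} we insert a job by evicting jobs that are lighter by a constant factor, and reinserting these heaviest first. This follows the online algorithm of Maack \cite{Maack}. For our purpose we must also bound how far the loads \emph{drop} during the process.

\section{Preliminaries}\label{sec:preli}

An instance consists of jobs with weights $w_1,\ldots,w_n>0$ and machines with speeds $s_1,\ldots,s_m>0$. An allocation $A$ puts each job $i$ on a machine $A(i)$. We write $W_j$ for the total weight on machine $j$, and $l_j=W_j/s_j$ for its \emph{load}. The cost of player $i$ is $l_{A(i)}$, and the makespan is $\max_j l_j$. Define
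\[
Q(A)=\sum_j s_jl_j^2=\sum_i w_i\,l_{A(i)}
\qquad\text{and}\qquad
\Phi(A)=Q(A)+\sum_i\frac{w_i^2}{s_{A(i)}} .
\]
An allocation minimizing $Q$ is an \emph{$L_2$-optimum}.\footnote{The factors $s_j$ are what makes $Q$ favor equal loads. Without them, the minimizer for divisible jobs would have loads proportional to the speeds.} The function $\Phi$ is the usual weighted \emph{potential} of the game \cite{FKS}: when job $i$ alone changes machine, $\Phi$ changes by $2w_i$ times the change in its cost. An allocation minimizing $\Phi$ is a \emph{potential optimum}, and it is in particular a Nash equilibrium. If all speeds are equal then $\Phi-Q$ is constant, and the two kinds of optima coincide.

The \emph{ratio} of an allocation is its makespan divided by the optimal makespan. As in \cite{MP}, the IRSE of a class of instances is the supremum of the ratios of their potential optima. We call an allocation \emph{$k$-locally optimal} if its potential cannot be reduced by choosing at most $k$ machines and redistributing their jobs among them. For $k\geq2$ such an allocation is a Nash equilibrium.

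We use two simple facts. First, let $A$ have loads $l_j$, and let $d_j$ be the net weight gained by machine $j$ when we pass from $A$ to another allocation $A'$. Expanding the squares gives
\begin{equation}\label{eq:change}
\Phi(A')-\Phi(A)=\sum_j\Big(2l_jd_j+\frac{d_j^2+q_j^+-q_j^-}{s_j}\Big),
\end{equation}
where $q_j^+$ and $q_j^-$ are the sums of the squared weights of the jobs entering and leaving $j$, respectively. Second, if the optimal makespan is $1$, then
\begin{equation}\label{eq:volume}
\sum_{i:\,w_i>x}w_i\ \le\sum_{j:\,s_j>x}s_j\qquad\text{for every }x\ge0,
\end{equation}
because an optimal allocation puts all jobs heavier than $x$ on machines faster than $x$.

\section{Lower bound}\label{sec:lower}

Both results of this section use the same instances. Take integers $K\ge1$ and $2\le b\le\rho$, where $\rho\ge6$ is even. The machines are arranged in \emph{levels} $0,\ldots,K$. Level $r$ has $m_r$ machines of speed $\rho^r$, where
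\[
m_K=1,\qquad m_{r-1}=rb\,m_r\quad(1\le r\le K).
\]
For $1\le r\le K$ there are $m_{r-1}$ jobs of \emph{type} $r$, each of weight $\rho^{r-1}$. Putting one job of type $r$ on each machine of level $r-1$ shows that the optimal makespan is at most $1$.

Let $A$ instead put $rb$ jobs of type $r$ on each machine of level $r$. These machines then have load $rb/\rho$, so the ratio of $A$ is at least $Kb/\rho$. We may add any number of further machines to level $0$ and leave them empty.

To obtain exactly $m$ machines for large $m$, we choose
\begin{equation}\label{eq:parameters}
\rho=2\lceil\ln\ln m\rceil,\qquad
K=\Big\lfloor\frac{\ln m}{\ln(\rho\ln m)}\Big\rfloor=(1-o(1))\frac{\ln m}{\ln\ln m}.
\end{equation}
Then $\sum_r m_r\le2K!\,b^K\le(K\rho)^K\le(\rho\ln m)^K\le m$, and the missing machines are added to level $0$.

\begin{theorem}\label{th:lower}
The IRSE on $m$ related machines is at least $(\frac12-o(1))\ln m/\ln\ln m$. Over instances with at most $p$ distinct speeds it is at least $(p-1)/2$. Both bounds remain true if the best potential optimum of each instance is considered instead of the worst.
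\end{theorem}

\begin{proof}
Define the \emph{price} of level $t$ for a job of type $r$ as
\[
\pi_r(t)=\frac{2bt}{\rho}+\rho^{\,r-1-t}.
\]
This is $2l_j+w_i/s_j$ for a job $i$ of type $r$ and a machine $j$ of level $t$, with the loads taken in $A$. Let $A'$ be any allocation, and let job $i$ have type $r_i$ and lie on level $t_i$ in $A'$. Distributing the terms $2l_jd_j$ and $q_j^\pm/s_j$ of \eqref{eq:change} among the jobs that move, we get
\begin{equation}\label{eq:price}
\Phi(A')-\Phi(A)=\sum_j\frac{d_j^2}{s_j}+\sum_i w_i\big(\pi_{r_i}(t_i)-\pi_{r_i}(r_i)\big).
\end{equation}
Consecutive prices differ by
\begin{equation}\label{eq:step}
\pi_r(t+1)-\pi_r(t)=\frac{2b}{\rho}-(\rho-1)\rho^{\,r-2-t}.
\end{equation}

Now take $b=\rho/2-1$. The difference \eqref{eq:step} is at most $-1/\rho$ for $t\le r-1$, and it is positive for $t\ge r$. Hence $\pi_r$ is smallest at $t=r$, and all terms of \eqref{eq:price} are nonnegative. So $A$ is a potential optimum. Any other potential optimum has $d_j=0$ for all $j$, and thus the same makespan.

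The ratio is at least $K(\frac12-\frac1\rho)$. The first bound follows from \eqref{eq:parameters}. For the second we may assume $p\ge2$, take $K=p-1$, and let $\rho$ tend to infinity.
\end{proof}

If only a few machines may be rearranged, the loads can grow faster from level to level. Jobs then see a lower price one level down, but the first sum in \eqref{eq:price} outweighs the saving.

\begin{theorem}\label{th:local}
For every fixed $k\ge2$, there are instances with $m$ related machines in which a $k$-locally optimal allocation has ratio at least
\[
\Big(\frac{k}{2(k-1)}-o(1)\Big)\frac{\ln m}{\ln\ln m}.
\]
\end{theorem}

\begin{proof}
Use \eqref{eq:parameters} with $m$ so large that $\rho\ge k+1$, and set
\[
b=\Big\lfloor\frac12\Big(\rho-1+\frac{\rho-2}{k-1}\Big)\Big\rfloor,
\qquad
\gamma=\frac{2b+1-\rho}{\rho}.
\]
Then $\rho/2\le b\le\rho$ and
\begin{equation}\label{eq:gamma}
0<\gamma\le(k-1)\gamma\le1-2/\rho .
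\end{equation}
Since $b/\rho$ tends to $k/(2(k-1))$, it is enough to show that $A$ is $k$-locally optimal.

Let $A'$ be a rearrangement of at most $k$ machines. By \eqref{eq:step} and \eqref{eq:gamma}, the price of a job changes as follows.
\begin{itemize}
\item If it goes down exactly one level, its price falls by $\gamma$.
\item If it goes down further, its price does not fall, since each step after the first adds at least $\rho-1-2b/\rho\ge1$.
\item If it goes up, each step adds at least $(2b-1)/\rho=1+\gamma-2/\rho\ge2\gamma$.
\end{itemize}
For $1\le r\le K$, let $D_r$ be the weight of the jobs moved from level $r$ to level $r-1$. Let $U_r$ be the weight of the jobs moved from a level below $r$ to level $r$ or above. The second sum in \eqref{eq:price} is then at least $-\gamma\sum_r(D_r-2U_r)$.

To bound the first sum, let $M_r$ be the set of machines below level $r$, and put
\[
F_r=\sum_{j\in M_r}d_j\ \ge D_r-U_r,
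\qquad
E_r=\frac1{\rho^{\,r-1}}\sum_{j\in M_r}d_j^2 .
\]
We claim that $(k-1)E_r\ge D_r-2U_r$. This is clear if $D_r=0$. Otherwise $D_r\ge\rho^{r-1}$, and one of the rearranged machines is on level $r$, so at most $k-1$ of them are in $M_r$. By the Cauchy--Schwarz inequality,
\[
(k-1)E_r\ge\frac{F_r^2}{\rho^{\,r-1}}\ge\frac{F_r^2}{D_r}\ge2F_r-D_r\ge D_r-2U_r .
\]
Finally, the coefficient of $d_j^2$ in $\sum_rE_r$ is at most $(1+\rho^{-1}+\rho^{-2}+\cdots)/s_j$. Therefore
\[
\sum_j\frac{d_j^2}{s_j}\ge\Big(1-\frac1\rho\Big)\sum_rE_r\ge\gamma\sum_r(k-1)E_r\ge\gamma\sum_r(D_r-2U_r),
\]
and \eqref{eq:price} gives $\Phi(A')\ge\Phi(A)$.
\end{proof}

\section{Matching upper bound}\label{sec:upper}

Throughout this section the weights are scaled so that the optimal makespan is $1$, and $A$ is a potential optimum with loads $l_j$.

\begin{theorem}\label{th:upper}
The IRSE on $m$ related machines is at most $(\frac12+o(1))\ln m/\ln\ln m$. Over instances with at most $p$ distinct speeds it is at most $p/2+22$.
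\end{theorem}

\begin{proof}
It suffices to control one of the fastest machines. The next lemma, which we prove in Section~\ref{sec:cascade}, does this.

\begin{lemma}\label{le:fast}
Suppose there are $m$ machines with at most $p$ distinct speeds, and let $\tau\ge10$ be a real number. Then some machine $h$ of maximum speed satisfies
\[
l_h\le\frac12\min\Big\{p-1,\ \frac{\ln m}{\ln\tau}\Big\}+2\tau+\frac32 .
\]
\end{lemma}

No job is heavier than $s_h$, because the optimal makespan is $1$. Every player can therefore secure cost at most $l_h+1$ on machine $h$. As $A$ is a Nash equilibrium, its makespan is at most $l_h+1$. For large $m$, the choice $\tau=\ln m/(\ln\ln m)^2$ gives the first bound. The choice $\tau=10$ gives the second.
\end{proof}

\subsection{Proof of Lemma~\ref{le:fast}}\label{sec:cascade}

We divide the machines into blocks of decreasing speeds, and push one job from the first block to the second. There it displaces a random set of jobs, which go to the third block, and so on. The displaced weight eventually comes to rest on lightly loaded machines. Per unit of weight, leaving $h$ saves $2l_h$ in potential, and we shall see that passing through a block costs at most $1$ in expectation. This is the source of the factor $\frac12$.

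\paragraph{The blocks.}
Let $\sigma_0$ be the maximum speed. Given $\sigma_r$, let $T_r$ be the total speed of the machines of speed at least $\sigma_r$. If the total speed of all machines is less than $\tau T_r$, stop, and set $R=r$ and $\sigma_{R+1}=0$. Otherwise, let $\sigma_{r+1}$ be the largest speed such that the machines of speed at least $\sigma_{r+1}$ have total speed at least $\tau T_r$.

We have $\sigma_0>\cdots>\sigma_R$ and $T_{r+1}\ge\tau T_r$ for $r<R$. Since $T_R\le m\sigma_0\le mT_0$,
\begin{equation}\label{eq:blocks}
R\le\min\{p-1,\ \ln m/\ln\tau\}.
\end{equation}
Block $B_0$ consists of the machines of speed $\sigma_0$. For $1\le r\le R$, block $B_r$ consists of those with speed in $[\sigma_r,\sigma_{r-1})$. Slower machines will not be used.

A job that $A$ puts on a machine of $B_r$ is \emph{small} if its weight is at most $\sigma_{r+1}$, and \emph{big} otherwise. For every $0\le r\le R$, the machines faster than $\sigma_{r+1}$ have total speed less than $\tau T_r$, by construction. So by \eqref{eq:volume} the big jobs on $B_r$ weigh less than $\tau T_r$ in total.

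Call a machine $j$ in a block \emph{good} if its big jobs weigh at most $2\tau s_j$ in total. The machines of $B_r$ that are not good have total speed less than $T_r/2$. Hence $B_0$ contains a good machine, which we take as $h$. Moreover, for $1\le r\le R$,
\begin{equation}\label{eq:good}
\sum_{j\in B_r\text{ good}}s_j\ \ge\ T_r-T_{r-1}-\frac{T_r}2\ \ge\ \Big(\frac\tau2-1\Big)T_{r-1}\ \ge\ 4T_{r-1}.
\end{equation}

A good machine $j$ is a \emph{relay} if its small jobs weigh at least $s_j$ in total, and a \emph{sink} otherwise. Every sink has load less than $2\tau+1$. Block $B_R$ has no small jobs and hence no relays. If $h$ is a sink the lemma holds, so assume that it is a relay. In particular $R\ge1$.

\paragraph{The rearrangement.}
Remove one small job from $h$, and let $w$ be its weight. We proceed in rounds $r=1,\ldots,R$. Let $V_r$ be the total weight of the unassigned jobs at the start of round $r$. We maintain the following invariant, which holds for $r=1$:
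\begin{equation}\label{eq:invariant}
\text{every unassigned job has weight at most $\sigma_r$, and }V_r\le2T_{r-1}.
\end{equation}
Round $r$ has two steps.
\begin{enumerate}
\item Put all unassigned jobs on good machines of $B_r$, so that the weight $y_j$ received by each machine $j$ is at most $s_j$.
\item For each relay $j\in B_r$ with $y_j>0$, list the weights $u_1,u_2,\ldots$ of the small jobs that it holds in $A$. Their sum is at least $s_j\ge y_j$, so we can write
\[
y_j=u_1+\cdots+u_{t-1}+\theta u_t\qquad\text{with }0<\theta\le1 .
\]
Remove the first $t-1$ of these jobs from $j$, and remove the $t$-th with probability $\theta$.
\end{enumerate}

Step 1 can be done greedily, taking the jobs from heaviest to lightest. Indeed, suppose that a job of weight $x$ cannot be placed. Then every good machine $j\in B_r$ has already received more than $s_j-x\ge0$. It has therefore received some job, whose weight is at least $x$. These two bounds show that it has received more than $s_j/2$. By \eqref{eq:good} we get $V_r>2T_{r-1}$, contrary to \eqref{eq:invariant}.

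In Step 2 every removed job has weight at most $\sigma_{r+1}$, and relay $j$ gives up weight at most $y_j+u_t\le2s_j$. So \eqref{eq:invariant} is preserved for every outcome of the random choices. Since $B_R$ has no relays, $V_{R+1}=0$, and we end with a random allocation $A'$ of all jobs.

\paragraph{The change in potential.}
Each machine is modified in at most one round, and we bound its term in \eqref{eq:change}. For a machine $j$ that receives weight $y_j>0$ we use $q_j^+\le y_j^2\le s_jy_j$.
\begin{description}
\item[(Machine $h$).] Here $d_h=-w$, $q_h^+=0$ and $q_h^-=w^2$, so the term equals $-2l_hw$.

\item[(A sink $j$).] Here $d_j=y_j$ and $q_j^-=0$, so the term is at most
\[
2l_jy_j+2y_j\le y_j+(4\tau+3)y_j .
\]

\item[(A relay $j\ne h$).] Condition on everything before Step 2 of its round. Then $d_j$ equals $-(1-\theta)u_t$ with probability $\theta$, and $\theta u_t$ otherwise. Hence
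\[
\E[d_j]=0
\qquad\text{and}\qquad
\E[d_j^2]=\theta(1-\theta)u_t^2\le\theta u_t^2\le\E[q_j^-].
\]
The conditional expectation of its term is thus at most $y_j$, whatever the load $l_j$ is.
\end{description}

Let $Z_r$ be the weight received by sinks in round $r$. By the above, the terms of the machines in $B_r$ have expected sum at most $\E[V_r]+(4\tau+3)\E[Z_r]$. In expectation a relay gives up as much as it receives, so $\E[V_{r+1}]=\E[V_r]-\E[Z_r]$. Since $V_1=w$ and $V_{R+1}=0$, we have $\E[V_r]\le w$ for all $r$, and $\sum_r\E[Z_r]=w$. As $A$ is a potential optimum,
\[
0\le\E[\Phi(A')]-\Phi(A)\le w\,(-2l_h+R+4\tau+3).
\]
Together with \eqref{eq:blocks}, this proves Lemma~\ref{le:fast}. \qed

\section{Constant bounds for the $L_2$-norm}\label{sec:norm}

The term $\Phi-Q$ rewards keeping heavy jobs on fast machines, and this is what sustains the increasing loads in Theorem~\ref{th:lower}. Without it the ratio is bounded.

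\begin{theorem}\label{th:norm}
On any number of related machines, every $L_2$-optimum has ratio at most $57/5<12$. Already on two machines, the ratio of an $L_2$-optimum can be arbitrarily close to $2$.
\end{theorem}

\begin{proof}
For the lower bound take $n$ unit jobs and two machines of speeds $n$ and $n/(2n-1)$. The optimal makespan is $1$, attained by using only the first machine. With $t$ jobs on the second machine we have $Q=n+2t(t-1)$. So $t=1$ gives an $L_2$-optimum, and its makespan is $2-1/n$.

For the upper bound we show that a job can always be inserted at a cost proportional to its weight. The proof is in Section~\ref{sec:insert}.

\begin{lemma}\label{le:insert}
Consider an instance with optimal makespan $1$, and let $A^0$ be any allocation of all its jobs except one, of weight $w$. Then some allocation $A'$ of all jobs satisfies $Q(A')\le Q(A^0)+57w/5$.
\end{lemma}

Scale the optimal makespan to $1$. Let $A$ be an $L_2$-optimum and $h$ a most loaded machine. Remove any job from $h$, say of weight $w$, and call the result $A^0$. Since $w/s_h\le l_h$,
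\[
Q(A)-Q(A^0)=w\Big(2l_h-\frac w{s_h}\Big)\ge wl_h .
\]
By the lemma and the optimality of $A$, the left side is at most $57w/5$. Hence $l_h\le57/5$.
\end{proof}

\subsection{Proof of Lemma~\ref{le:insert}}\label{sec:insert}

Let $W_j^0$ be the weight on machine $j$ in $A^0$, and give this machine the \emph{capacity} $c_j=\max\{W_j^0,5s_j\}$. Its \emph{room} at any moment is $c_j$ minus its current weight. We keep a pool of unassigned jobs, which initially contains only the missing job. While the pool is not empty, we take a heaviest job from it, say of weight $x$, and do one of the following.
\begin{description}
\item[(Filling step).] If some machine has room at least $x$, put the job there.
\item[(Evicting step).] Otherwise, choose a machine $j$ with $s_j>x/4$ on which the jobs heavier than $x/4$ weigh less than $s_j$ in total. Put the job there. Then move jobs of weight at most $x/4$ from $j$ to the pool, one at a time, until the weight on $j$ is at most $c_j$.
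\end{description}

The machine in an evicting step exists by \eqref{eq:volume} applied to $x/4$, because the current job is heavier than $x/4$ and is unassigned. After it is placed, the jobs heavier than $x/4$ on $j$ weigh less than $s_j+x<5s_j\le c_j$. So the step can be completed. It evicts at least one job, and leaves $j$ with room less than $x/4<s_j$.

The weights taken from the pool are non-increasing, so a job taken from the pool is never evicted afterwards. The process therefore ends with an allocation $A'$ of all jobs.

\paragraph{Bounding the room.}
Let $x_1\ge\cdots\ge x_N$ be the weights placed in evicting steps. Call a machine \emph{touched} once it has been used in such a step. We claim that
\begin{equation}\label{eq:room}
\text{in $A'$ the touched machines have total room at most $7w/5$.}
\end{equation}
We may assume $N\ge1$. Let $P_t$ be the weight of the pool just before the $t$-th evicting step, including the job of weight $x_t$, and let $P=\max_tP_t$.

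For every $y>0$, the weights $x_u$ lying in $[y,4y)$ sum to at most $P$. To see this, let $x_t$ be the first of them. All jobs entering the pool from that step on have weight at most $x_t/4<y$. So all the jobs in question were in the pool just before that step.

Now fix $x>0$ and group the weights $x_u\ge x$ into the intervals $[4^ax,4^{a+1}x)$, $a\ge0$. For $a=0$ we use $\min\{x,x_u/4\}\le x_u/4$, and for $a\ge1$ we use $\min\{x,x_u/4\}\le x_u/4^a$. This gives
\begin{equation}\label{eq:geometric}
\sum_{u:\,x_u\ge x}\min\Big\{x,\frac{x_u}4\Big\}\le P\Big(\frac14+\sum_{a\ge1}4^{-a}\Big)=\frac{7P}{12}.
\end{equation}

Just before the $t$-th evicting step every machine has room less than $x_t$, since no filling step is possible. A touched machine also has room less than $x_u/4$, where $u<t$ is the last evicting step that used it. Different machines have different indices $u$. So by \eqref{eq:geometric} with $x=x_t$, the touched machines have total room at most $7P/12$ at that moment.

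The weight of the pool is $w$ plus the net weight lost by the machines since $A^0$. An untouched machine has lost nothing, and the net loss of a touched machine is at most its room, because $c_j\ge W_j^0$. Hence $P_t\le w+7P/12$ for every $t$, which gives $P\le12w/5$.

Just after the last evicting step, every touched machine again has room less than $\min\{x_N,x_u/4\}$, where $u\le N$ is the last evicting step that used it. The remaining steps only reduce the rooms. By \eqref{eq:geometric} with $x=x_N$, their final sum is at most $7P/12\le7w/5$. This proves \eqref{eq:room}.

\paragraph{Bounding the cost.}
Write
\[
Q=\sum_j\frac{(W_j-5s_j)^2}{s_j}+10\sum_jW_j-25\sum_js_j .
\]
From $A^0$ to $A'$ the middle term grows by $10w$, and the last is unchanged. For the first sum there are two cases.
\begin{description}
\item[($j$ is untouched).] Its weight either stays the same or increases to at most $5s_j$. So its summand does not grow.
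\item[($j$ is touched).] Let $z_j<s_j$ be its final room, and let $e_j=c_j-5s_j=\max\{W_j^0-5s_j,0\}$. Its final summand is
\[
\frac{(e_j-z_j)^2}{s_j}\le\frac{e_j^2+z_j^2}{s_j}\le\frac{(W_j^0-5s_j)^2}{s_j}+z_j .
\]
\end{description}
By \eqref{eq:room}, we conclude that $Q(A')-Q(A^0)\le10w+7w/5=57w/5$. \qed

\section{Conclusions}

The two readings of the bounds in \cite{MP} separate on related machines. Potential minimizers retain asymptotically half of the price of anarchy in the worst case, while minimizers of the speed-weighted $L_2$-norm stay within a constant factor of the optimal makespan. The exact value of that constant, between $2$ and $57/5$, remains open. We also do not know whether the constant $k/(2(k-1))$ of Theorem~\ref{th:local} is tight for $k\ge3$. Our estimates do not narrow the gap for identical machines. It would be interesting to know whether rearrangements of unboundedly many machines, which are necessary for Theorem~\ref{th:upper}, can settle the conjecture of \cite{MP} that the ratio there is $7/6$.

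\begin{thebibliography}{99}

\bibitem{AS}
A.~Asadpour and A.~Saberi.
On the inefficiency ratio of stable equilibria in congestion games.
In \emph{Proc.\ WINE}, LNCS 5929, pages 545--552, 2009.

\bibitem{CV}
A.~Czumaj and B.~V\"ocking.
Tight bounds for worst-case equilibria.
\emph{ACM Transactions on Algorithms}, 3(1), 2007.

\bibitem{ES}
L.~Epstein and R.~van Stee.
The price of anarchy on uniformly related machines revisited.
\emph{Information and Computation}, 212:37--54, 2012.

\bibitem{FKLO}
A.~Fiat, H.~Kaplan, M.~Levy, and S.~Olonetsky.
Strong price of anarchy for machine load balancing.
In \emph{Proc.\ ICALP}, pages 583--594, 2007.

\bibitem{FKS}
D.~Fotakis, S.~Kontogiannis, and P.~Spirakis.
Selfish unsplittable flows.
\emph{Theoretical Computer Science}, 348(2--3):226--239, 2005.

\bibitem{KM}
Y.~Kawase and K.~Makino.
Nash equilibria with minimum potential in undirected broadcast games.
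\emph{Theoretical Computer Science}, 482:33--47, 2013.

\bibitem{KP}
E.~Koutsoupias and C.~Papadimitriou.
Worst-case equilibria.
In \emph{Proc.\ STACS}, pages 404--413, 1999.

\bibitem{LMMR}
T.~L\"ucking, M.~Mavronicolas, B.~Monien, and M.~Rode.
A new model for selfish routing.
\emph{Theoretical Computer Science}, 406(3):187--206, 2008.

\bibitem{Maack}
M.~Maack.
Online load balancing on uniform machines with limited migration.
arXiv:2209.00565, 2022.

\bibitem{MP}
A.~Mamageishvili and P.~Penna.
Tighter bounds on the inefficiency ratio of stable equilibria in load balancing games.
arXiv:1512.03484, 2015.

\bibitem{Penna}
P.~Penna.
The price of anarchy and stability in general noisy best-response dynamics.
arXiv:1512.04017, 2015.

\bibitem{Voc}
B.~V\"ocking.
Selfish load balancing.
In \emph{Algorithmic Game Theory}, chapter 20. Cambridge University Press, 2007.

\end{thebibliography}

\end{document}
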